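# A Short Proof of the Well-Definedness Criteria for Infinite Contingent Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A contingent Bayesian network (CBN) has countably many discrete variables and edges that are active only in certain outcomes, and its graph may contain cycles. Milch et al. showed that a CBN defines a unique distribution if no outcome activates a cycle, an infinite receding chain, or infinitely many edges into one node. They also gave a more general criterion for partition-based models, which requires a supportive numbering of the variables for each outcome. This paper gives a short proof of both results under their original hypotheses. We draw, in advance and independently, a value for each variable in each of its contexts. Exactly one outcome agrees with these draws, and the required product formula for its distribution is just their independence. We also give a complete proof that likelihood weighting on such a CBN terminates and converges, for finite queries and finite evidence of positive probability.

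## 1 Introduction

A probabilistic model is usually written down as a collection of local conditional probability distributions (CPDs). Before using it, we need to know that exactly one joint distribution fits them. For a finite Bayesian network (BN), this follows by generating the variables in topological order. But models with unknown objects and relations may have infinitely many variables, and the order in which they can be generated may depend on their values.

Milch, Marthi, Sontag, Russell, Ong and Kolobov [10] introduced *partition-based models* (PBMs) and *contingent Bayesian networks* (CBNs) for this setting. Their main result gives conditions under which such a model, over countably many discrete variables, defines a unique distribution.

The established approach to this result imitates the finite case [8, 9]. One fixes a rule for choosing the next variable from the values seen so far, shows that the rule reaches every variable, applies Kolmogorov's extension theorem, and transfers the resulting measure back to the original variables. This yields a product formula for the partial assignments that the rule passes through. However, the theorem asserts the formula for other assignments too, including some that no rule passes through.

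**Example 1** (the book group of [10]). *Binary variables $G_A$ and $G_B$ indicate whether Alice and Bob attend a meeting, and $H$, which has a fixed prior, indicates whether the book is historical fiction. Each person has a "usual" context, with attendance probability 0.9, and an exceptional one, with probability 0.1. Bob's exceptional context is $(H=1, G_A=0)$, and Alice's is $(H=0, G_B=0)$.*

The assignment $(G_A=1, G_B=1)$ puts both people in their usual contexts, so the product formula requires it to have probability $0.9 \times 0.9$. Yet neither variable can be generated first: every sequential process must start with $H$. In an infinite model, recovering such a constraint may involve summing out an unbounded number of adaptively chosen variables.

We avoid this work by making all the random choices at the outset. In the example, we toss one coin for $H$ and one for each person in each context. Whatever the five coins show, exactly one outcome agrees with them. Both people attend in that outcome precisely when their two "usual" coins say so, and this has probability $0.9 \times 0.9$. The same reasoning applies to infinite models. It needs no sampling order, no consistency check on finite-dimensional distributions, and no summation.

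Sec. 2 proves the criterion for PBMs in this way, and Sec. 3 deduces the criterion for CBNs. For completeness, Secs. 4 and 5 prove the two remaining theorems of [10]; our Thms. 1–4 are numbered as they are there. Sec. 6 discusses earlier proofs and the origins of the ideas we use.

## 2 Partition-based models

We use the definitions of [10]. Let $\mathcal V$ be a countable set of variables, each with a nonempty countable domain $\mathrm{dom}(X)$; "countable" includes finite. The outcome space $\Omega$ is the product of the domains, with the $\sigma$-field generated by the events $\{X=x\}$.

An *instantiation* $\sigma$ gives a value $\sigma_X$ to each $X$ in a set $\mathrm{vars}(\sigma)\subseteq\mathcal V$. It is *finite* if this set is finite and *full* if this set is $\mathcal V$. We identify full instantiations with outcomes, and write $\mathrm{comp}(\sigma)$ for the nonempty set of outcomes that extend $\sigma$.

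**Definition 1.** *A* PBM *specifies, for each variable $X$, a partition $\Lambda_X$ of $\Omega$ into nonempty blocks, and a distribution $p(X\mid\lambda)$ on $\mathrm{dom}(X)$ for each block $\lambda\in\Lambda_X$.*

**Definition 2.** *An instantiation $\sigma$* supports *$X$ if $\mathrm{comp}(\sigma)$ lies inside one block of $\Lambda_X$, which is then denoted $\lambda_X(\sigma)$. It is* self-supporting *if it supports each variable in $\mathrm{vars}(\sigma)$.*

If $\sigma$ supports $X$, then every extension of $\sigma$ supports $X$ with the same block. We use this fact throughout.

**Definition 3.** *A probability measure $P$ on $\Omega$* satisfies *a PBM if*

$$P(\mathrm{comp}(\sigma))=\prod_{X\in\mathrm{vars}(\sigma)}p(\sigma_X\mid\lambda_X(\sigma))\tag{1}$$

*for all finite, self-supporting $\sigma$. The PBM is* well-defined *if exactly one probability measure satisfies it.*

**Definition 4.** *A* supportive numbering *for an outcome $\omega$ is a finite or infinite list $X_1,X_2,\dots$, containing each variable once, such that for each $n$ the restriction of $\omega$ to $\{X_1,\dots,X_{n-1}\}$ supports $X_n$.*

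**Theorem 1.** *If every outcome of a PBM has a supportive numbering, then the PBM is well-defined.*

Besides Zorn's lemma, the proof uses two textbook facts. First, any countable family of discrete distributions is realized by independent random variables on some probability space [3, Thm. 20.4]. Second, two probability measures that agree on a $\pi$-system (a family of events closed under pairwise intersection) agree on the $\sigma$-field it generates [3, Thm. 3.3].

**Definition 5.** *A* table *$t$ has an entry $t(X,\lambda)\in\mathrm{dom}(X)$ for each variable $X$ and block $\lambda\in\Lambda_X$. An instantiation $\sigma$* obeys *$t$ if it is self-supporting and $\sigma_X=t(X,\lambda_X(\sigma))$ for all $X\in\mathrm{vars}(\sigma)$.*

**Lemma 1.** *Suppose every outcome has a supportive numbering. Then each table $t$ is obeyed by exactly one outcome $\omega_t$, and for every self-supporting $\sigma$,*

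$$\omega_t\in\mathrm{comp}(\sigma)\iff\sigma\text{ obeys }t.\tag{2}$$

*Proof.* We first observe:

> $(\ast)$ Every instantiation $\tau$ that is not full supports a variable outside $\mathrm{vars}(\tau)$.

Indeed, choose a supportive numbering for some outcome extending $\tau$, and take its first variable outside $\mathrm{vars}(\tau)$.

At most one outcome obeys $t$. For suppose two distinct outcomes do, and let $\tau$ be their restriction to the variables on which they agree. By $(\ast)$, $\tau$ supports a variable $X$ on which they disagree. But both give $X$ the value $t(X,\lambda_X(\tau))$.

Next, any $\sigma$ that obeys $t$ extends to an outcome that obeys $t$. The union of a chain of instantiations obeying $t$ also obeys $t$, so by Zorn's lemma $\sigma$ has a maximal extension $\tau$ obeying $t$. If $\tau$ were not full, we could take $X$ from $(\ast)$ and enlarge $\tau$ by setting $X=t(X,\lambda_X(\tau))$.

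Applied to the empty instantiation, this shows that $\omega_t$ exists. Applied to a general $\sigma$, it gives the implication from right to left in Eq. 2. Conversely, if $\omega_t$ extends a self-supporting $\sigma$, then the two give each $X\in\mathrm{vars}(\sigma)$ the same value and the same block, so $\sigma$ obeys $t$. ∎

*Proof of Thm. 1.* Let $S$ be the countable set of finite, self-supporting instantiations. The restriction of an outcome to a finite initial segment of its supportive numbering belongs to $S$. Hence for every $\omega$ and $X$, some $\sigma\in S$ instantiates $X$ and is extended by $\omega$. This has two consequences. Each block of $\Lambda_X$ equals $\lambda_X(\sigma)$ for some $\sigma\in S$, so a table has countably many entries. Also, each event $\{X=x\}$ is a countable union of events $\mathrm{comp}(\sigma)$ with $\sigma\in S$, so these events generate the $\sigma$-field.

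*Uniqueness.* If $\sigma,\tau\in S$ have a common extension, then $\sigma\cup\tau\in S$ and $\mathrm{comp}(\sigma)\cap\mathrm{comp}(\tau)=\mathrm{comp}(\sigma\cup\tau)$. So the generating events, together with the empty set, form a $\pi$-system. Eq. 1 prescribes $P$ on this system.

*Existence.* Let $T$ be a random table with independent entries $T(X,\lambda)\sim p(X\mid\lambda)$. For each $\sigma\in S$, Eq. 2 gives

$$\{\omega_T\in\mathrm{comp}(\sigma)\}=\bigcap_{X\in\mathrm{vars}(\sigma)}\{T(X,\lambda_X(\sigma))=\sigma_X\}.$$

The right side specifies the values of finitely many fixed, distinct entries of $T$. It is therefore measurable, and since the events $\mathrm{comp}(\sigma)$ generate the $\sigma$-field, $\omega_T$ is measurable. By independence, the probability of the right side is the product in Eq. 1. Thus the distribution of $\omega_T$ satisfies the PBM. ∎

Note that the proof never orders the variables of $\sigma$. The circular instantiation in Ex. 1 is handled like any other.

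## 3 Contingent Bayesian networks

A CBN describes its partitions by decision trees, and records the dependencies in a labeled graph.

**Definition 6.** *A* CBN structure *$\mathcal G$ is a directed graph on $\mathcal V$ whose edges carry subsets of $\Omega$ as labels. An edge with label $E$ is* active *given $\sigma$ if $\mathrm{comp}(\sigma)\subseteq E$. A set of edges is* consistent *if some outcome makes all of them active.*

**Definition 7.** *A* decision tree *is a rooted tree of instantiations, with the empty instantiation at the root. Each non-leaf node $\sigma$* splits on *a variable $W\notin\mathrm{vars}(\sigma)$, and has one child $(\sigma;W=w)$ for each $w\in\mathrm{dom}(W)$.*

Each outcome follows one maximal path from the root, which may be infinite. Grouping together the outcomes that follow the same path gives a partition of $\Omega$.

**Definition 8.** *A* CBN *consists of a structure $\mathcal G$ and a PBM in which each $\Lambda_X$ is given by a decision tree $\mathcal T_X$. Whenever a node $\sigma$ of $\mathcal T_X$ splits on $W$, there must be an edge $W\to X$ in $\mathcal G$ that is active given $\sigma$.*

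**Theorem 2.** *A CBN is well-defined if its structure contains:*

*(A1) no consistent cycle;*

*(A2) no consistent infinite receding chain $X_1\leftarrow X_2\leftarrow\cdots$;*

*(A3) no consistent infinite set of edges into a single variable.*

*Proof.* Fix an outcome $\omega$, and let $\mathcal G_\omega$ be the graph of edges active given $\omega$. By (A1)–(A3), $\mathcal G_\omega$ is acyclic, has no infinite receding chain, and gives each variable finitely many parents. Each variable then has finitely many ancestors in $\mathcal G_\omega$. Otherwise one of its parents would also have infinitely many, and repeating this step would produce an infinite receding chain.

By Def. 8, the path that $\omega$ follows in $\mathcal T_X$ splits only on parents of $X$ in $\mathcal G_\omega$. Any outcome that agrees with $\omega$ on these parents follows the same path. So the restriction of $\omega$ to these parents supports $X$.

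Now go through $\mathcal V$ in any enumeration and build a list. For each variable, append the not yet listed members of the finite set consisting of that variable and its ancestors, in a topological order of $\mathcal G_\omega$. Every variable receives a finite position after all its parents, so the list is a supportive numbering for $\omega$. Thm. 1 applies. ∎

As in [10], a CBN that meets (A1)–(A3) is called *structurally well-defined*.

## 4 CBNs as implementations of PBMs

The partitions in Ex. 1 do not come from decision trees, but they can be refined to partitions that do. If the refined model is structurally well-defined, this leaves the distribution unchanged.

**Definition 9.** *A CBN $\mathcal B$* implements *a PBM $\Gamma$ on the same variables if, for each $X$, every block for $X$ in $\mathcal B$ is contained in a block for $X$ in $\Gamma$ and has the same CPD as that block.*

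**Theorem 3.** *If a structurally well-defined CBN $\mathcal B$ implements a PBM $\Gamma$, then $\Gamma$ is well-defined and has the same distribution as $\mathcal B$.*

*Proof.* An instantiation that supports $X$ in $\mathcal B$ also supports $X$ in $\Gamma$, with the same CPD. So the numberings built in the proof of Thm. 2 are supportive for $\Gamma$, and $\Gamma$ is well-defined by Thm. 1. For the same reason, each instance of Eq. 1 for $\mathcal B$ is an instance of Eq. 1 for $\Gamma$. The distribution of $\Gamma$ therefore satisfies $\mathcal B$, and by Thm. 2 no other distribution does. ∎

## 5 Inference

The likelihood weighting algorithm of [10] takes a finite set $\mathbf Q$ of query variables and a finite evidence instantiation $\mathbf e$. To generate one sample, it starts with an empty instantiation $\sigma$, an empty stack, and weight $w=1$. It then repeats the following steps.

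1. If the stack is empty, push an uninstantiated variable of $\mathbf Q\cup\mathrm{vars}(\mathbf e)$, chosen by any fixed rule. If there is none, return $(\sigma,w)$.
2. While the top variable $X$ is not supported by $\sigma$, follow $\sigma$ down $\mathcal T_X$ to the first split on an uninstantiated variable $W$, and push $W$.
3. Pop the top variable $X$. If it is an evidence variable, set $x=\mathbf e_X$ and multiply $w$ by $p(x\mid\lambda_X(\sigma))$. Otherwise draw $x$ from $p(X\mid\lambda_X(\sigma))$. Add $X=x$ to $\sigma$.

The descent in step 2 is finite because $\sigma$ is finite, and it cannot reach a leaf because $\sigma$ does not support $X$. So $W$ exists, and by Def. 8 an edge $W\to X$ is active given $\sigma$.

The estimate of $P(\mathbf Q=\mathbf q\mid\mathbf e)$ from $N$ independent samples is the fraction of the total weight carried by samples with $\sigma_{\mathbf Q}=\mathbf q$. As in [10], the model is accessed through black boxes: we assume that testing support, taking a step in a tree, and evaluating or sampling a CPD each take finite time.

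**Theorem 4.** *Let $P$ be the distribution of a structurally well-defined CBN. Let $\mathbf Q$ and $\mathbf e$ be finite, with $P(\mathbf e)>0$ so that the posterior is defined. Then each sample takes finite time, and with probability 1 the estimates converge to $P(\mathbf Q=\mathbf q\mid\mathbf e)$ for all $\mathbf q$ as $N\to\infty$.*

*Proof.* Consider any run, allowing the draws to take arbitrary values, including values of probability zero. At each moment the stack is a path of edges active given $\sigma$, so by (A1) its variables are distinct. Only uninstantiated variables are pushed, and a variable is instantiated when it is popped. Hence no variable is pushed or assigned twice.

Let $\omega$ be an outcome that agrees with all the values assigned during the run. Each pushed variable belongs to $\mathbf Q\cup\mathrm{vars}(\mathbf e)$ or is an ancestor of that set in $\mathcal G_\omega$. The proof of Thm. 2 shows that there are finitely many such variables, so the run terminates.

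Let $R$ be the set of instantiations returned by all the runs. Each is finite and self-supporting, extends $\mathbf e$, and instantiates $\mathbf Q$. Two different runs first diverge by giving different values to the same variable, so their outputs have no common extension. Moreover, each $\omega\in\mathrm{comp}(\mathbf e)$ extends the output of the run that takes its draws from $\omega$. Thus the countably many events $\mathrm{comp}(\sigma)$, $\sigma\in R$, partition $\mathrm{comp}(\mathbf e)$.

The probability of returning $\sigma\in R$ is the product of the non-evidence factors in Eq. 1, and its weight is the product of the evidence factors. Therefore

$$\mathbb E\big[w\,\mathbf 1\{\sigma_{\mathbf Q}=\mathbf q\}\big]=\sum_{\sigma\in R:\ \sigma_{\mathbf Q}=\mathbf q}P(\mathrm{comp}(\sigma))=P(\mathbf Q=\mathbf q,\mathbf e),$$

and summing over $\mathbf q$ gives $\mathbb E[w]=P(\mathbf e)>0$. Since $0\le w\le1$, the strong law of large numbers applies to the numerator and denominator of each estimate. There are countably many values $\mathbf q$, so with probability 1 all the estimates converge to the stated limits. ∎

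## 6 Related work

Thms. 1–4 are due to Milch et al. [10], who defer the proofs to a technical report. The closest earlier arguments we know are in Milch's dissertation [8] and in the treatment of the BLOG language in [9]. The latter re-expresses the model through an adaptively chosen sequence of auxiliary variables, and the former organizes such choices into a supportive split tree. Both then use Kolmogorov's extension theorem. We describe these arguments in outline and from memory, so our comparison is one of method. They also accommodate the possible-world spaces of BLOG, whereas we work on the product space of [10].

The simplification offered here is the proof of Thm. 1. A single equivalence, Eq. 2, replaces the construction of the adaptive sequence, the transfer of the measure, and the recovery of Eq. 1 for instantiations that the sequence does not visit. We claim no novelty for the $\pi$-system technique, for the König's lemma argument in Sec. 3, or for the routine arguments in Secs. 4 and 5. In particular, Milch and Russell [11] also partition the evidence event into self-supporting instantiations.

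The ingredients of our proof are familiar in other settings. Choosing independently in advance for every context is how Kuhn [7] turns a behavior strategy into a mixed strategy. Tables are also a form of the response-function variables of Balke and Pearl [1]. Defining a distribution as the law of the unique solution to a system of random equations is standard for cyclic causal models [4]. Baumeler and Wolf [2] relate unique fixed points to the consistency of finite processes that have no fixed causal order.

The nearest relative of Lemma 1 is Witsenhausen's theorem [12] that a causal system of finitely many agents, whose order of play may depend on the outcome, has a unique solution. Heymann, De Lara and Chancelier [5] apply his framework to causal inference. Lemma 1 can be viewed as a countable analogue of that theorem, with the addition that every self-supporting partial solution is part of the global one. This addition is what yields Eq. 1.

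Other work treats infinite models under different hypotheses. Ibeling and Icard [6] solve infinite systems of structural equations along a fixed temporal order. Wu et al. [13] give an existence and uniqueness theorem for networks with general state spaces and infinite parent sets, on a fixed well-founded graph. Neither setting allows the order to vary with the outcome.

## 7 Conclusion

We have proved the well-definedness criteria of [10] by separating a deterministic fact from a probabilistic one. When every outcome has a supportive numbering, each table determines one outcome, and that outcome extends exactly those self-supporting instantiations that obey the table. When the entries of the table are drawn independently from the CPDs, this gives the product formula directly.

Like the original theorems, our proofs assume countably many variables with countable domains. Continuous variables would require a different form of Eq. 1 and additional measurability hypotheses, and we have not treated them.
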